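# The One-Quarter Threshold for Non-smooth Convex Optimization with Unreliable Models and Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sampling methods for non-smooth convex problems use local models, accurate with probability $\mu_1$, and function value estimates, accurate with probability $\mu_2$. Zhang and Sen analyze their stochastic conjugate subgradient algorithm under the condition $\mu_1\mu_2>1/2$. We ask how far any algorithm can relax this condition when inaccurate answers are arbitrary. If each estimate is accurate with probability $\mu_2>1/4$, then for every $\mu_1>0$ an $\varepsilon$-optimal point is reached after $\mathrm{poly}(1/\varepsilon)$ oracle calls in expectation. The degree is an absolute constant, and the bound is dimension-free. The constant $1/4$ is sharp: at $\mu_2=1/4$, the best possible degree tends to infinity as $\mu_1\to0$. At $\mu_1=\mu_2=1/6$, no polynomial bound exists.

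## 1. Introduction

A kernel support vector machine (SVM) with feature map $\phi$, random feature $\mathsf z$ and label $\mathsf y$ solves

$$\min_x\ \tfrac12\|x\|^2+E\big[\max\{0,1-\mathsf y\langle x,\phi(\mathsf z)\rangle\}\big].\tag{1.1}$$

The objective is convex, non-smooth and accessible only through samples. The stochastic conjugate subgradient (SCS) algorithm of Zhang and Sen [11] uses one sample to build a local model and a second to judge the resulting step. Their main result [11, Theorem 3.13] states that the expected stopping time is at most

$$\frac{p}{2p-1}\,O(\varepsilon^{-2}),\qquad p=\mu_1\mu_2>\tfrac12.\tag{1.2}$$

Their hypotheses are distinctive: the objective is convex, and accuracy is required only of function values. The bound (1.2) blows up at $p=1/2$. We study how much reliability the problem itself requires, after reviewing what is known.

### 1.1. Adaptive methods with random models

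Probabilistic models were analyzed in [1], and random estimates were added in [4]. The factor $p/(2p-1)$ comes from the renewal argument of Blanchet, Cartis, Menickelly and Scheinberg [2], which needs a majority of accurate iterations. The median-based treatment of failed evaluations in [8] also needs a majority.

### 1.2. Methods that tolerate mostly inaccurate models

Gratton, Royer, Vicente and Zhang [6] allow $\mu_1<1/2$ when function values are exact. Scheinberg and Xie [10] allow noisy values whose errors are bounded or have bounded moments. Neither covers estimates that are arbitrarily wrong most of the time.

### 1.3. List-decodable learning

When most data are corrupt, one can still seek a short list containing a good answer [3]. This idea was applied to optimization under oblivious noise in [5]. We borrow from this literature the use of lists and of indistinguishable mixtures. Our errors may depend on the query, so the lists obtained at different points cannot simply be matched with one another.

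Throughout, $X$ is the closed unit ball of $\mathbb R^n$, $\kappa\ge1$ and $0<\varepsilon\le1/2$. We assume the following.

- The function $f:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, $|f(0)|\le1$, and its minimum $f^*$ is attained in $X$.
- The call Model$(x,\delta)$ returns a continuous function on the ball $\mathcal B(x,\delta)$. Given the past, with probability at least $\mu_1$ it is within $\kappa\delta^2$ of $f$ on that ball.
- The call Estimate$(x,\delta)$ returns a number. Given the past, with probability at least $\mu_2$ it is within $\kappa\delta^2$ of $f(x)$.

These oracles follow Definitions 3.2 and 3.5 of [11], except that $\mu_2$ there refers to the joint accuracy of two estimates. That requirement implies ours.

Let $T_\varepsilon$ be the index of the first call at a point with $f(x)\le f^*+\varepsilon$. As in [2], this is a hitting time. The algorithm need not recognize the good point. In general it cannot when $\mu_1,\mu_2\le1/2$, since the oracles can imitate two objectives equally often.

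### 1.4. Contributions

(1) For $\mu_2>1/4$ and every $\mu_1>0$, we give an algorithm for which $E[T_\varepsilon]$ is polynomial in $\kappa/\varepsilon$, of absolute degree, and nearly linear in $1/\mu_1$ (Theorem 3.8). The product $\mu_1\mu_2$ may therefore be arbitrarily small.

(2) For $\mu_2=1/4$, no degree works for all $\mu_1$ (Theorem 4.3(a)). Thus **the optimal exponent of $1/\varepsilon$ is bounded uniformly in $\mu_1$ if and only if $\mu_2>1/4$.**

(3) For $\mu_1=\mu_2=1/6$, every algorithm needs $\varepsilon^{-\Omega(\log\log(1/\varepsilon))}$ calls (Theorem 4.3(b)).

Section 2 describes the algorithm and §3 analyzes it. Section 4 proves the lower bounds, and §5 concludes.

## 2. The Multiple-Incumbent Algorithm

The algorithm keeps a list $Y\subset X$ and a level $v$, with the aim that $f(x)\le v$ for some $x\in Y$. It has three components.

- **Expansion.** Each incumbent is replaced by the minimizers of several models. This lowers the level but lengthens the list.

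- **Scanning.** Fix $\eta>0$ and choose $\delta$ with $\kappa\delta^2=\eta/20$. At a point $x$, call Estimate $N_0$ times. An answer is *popular* if more than $N_0/4$ answers lie within $\eta/10$ of it. Keep a maximal set of popular answers that are pairwise more than $\eta/5$ apart. This *value list* has at most three members. If more than a quarter of the answers are accurate, one member is within $\eta/4$ of $f(x)$, and we call the list *correct*. To *scan* a simplex in $X$ is to obtain value lists on an $(\eta/4)$-net of it. We scan only simplices of dimension at most three, each using $O(\eta^{-3})$ lists.

- **Merging.** Given $x_1,\dots,x_K\in X$, let $\mathcal V_i$ be the set of convex 1-Lipschitz functions $\varphi$ with $\varphi(x_i)\le v$ for which all value lists obtained so far are correct. Put
$$U_i=\sup_{\varphi\in\mathcal V_i}\varphi,\qquad U_A=\max_{i\in A}U_i,\qquad U=U_{\{1,\dots,K\}}.$$
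If $\mathcal V_i=\emptyset$, we delete $x_i$. If $U_{\{i,j\}}(y)\le v+\beta$ for some $y\in X$ and $i\ne j$, we replace $x_i$ and $x_j$ by $y$. Either event is a *success*.

The parameters are

$$\Delta=\frac{\varepsilon^2}{32\kappa},\quad R=\Big\lceil\frac6\Delta\Big\rceil+2,\quad N_1=\Big\lceil\frac{\log 4R}{\mu_1}\Big\rceil,\quad N_2=\lceil\log_2 2N_1\rceil,\quad \beta=\frac{\Delta}{2N_2},$$

$$\rho=\frac{\beta^4}{36\cdot400^3},\quad \tau=\frac\rho{16},\quad \gamma=\frac{\tau\beta}4,\quad \eta=\gamma^{17},\quad K=\lceil\gamma^{-7}\rceil .$$

In particular, $\gamma<10^{-10}$, $\tau\ge4\gamma$ and $\rho\ge64\gamma$. The number $N_0$ is fixed in the proof of Theorem 3.8.

> **Algorithm 1.** Set $Y=\{0\}$ and $v=1$. Perform $R$ rounds of the following steps, then start over.
>
> 1. For each $x\in Y$, call Model$(x,\varepsilon/(8\kappa))$ a total of $N_1$ times. Minimize each model over the intersection of its ball with $X$. Replace $Y$ by these minimizers and $v$ by $v-\Delta$.
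> 2. Make $N_2$ passes. In each pass, while $Y$ has at least $K$ unmarked points, run Algorithm 2 on $K$ of them and mark any point it creates. End the pass by erasing the marks and replacing $v$ by $v+\beta$.

> **Algorithm 2.** Stop as soon as a success is available.
>
> 1. Construct $\theta$, $I$ and the functions $W_A$, $W$ of Lemma 3.2. Return to this step whenever $\min_XW<\theta-\rho$.
> 2. For each pair $\{i,j\}\subseteq I$, record a minimizer $y_{ij}$ and the minimum $\ell_{ij}$ of $W_{\{i,j\}}$ on $X$. Return to this step whenever one of these minima falls below $\ell_{ij}-\eta$.
> 3. Build the cluster tree of §3.2.
> 4. Process the tree from the leaves to the root as in §3.3.

**Remark 1.** (i) We count oracle calls only. The degree of the polynomial is large, and we do not claim that the envelopes $U_i$ can be computed efficiently. (ii) Only the restriction of $f$ to $X$ matters. The analysis therefore covers one half of the objective (1.1) when $\|\phi\|\le1$.

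## 3. Convergence Properties

We show that Algorithm 2 returns to Steps 1 and 2 only polynomially often and can never complete Step 4. It must therefore succeed.

*Notational guide.* Until Theorem 3.8, we subtract $v$ from all values and assume that no success is available. Thus

$$U_i(x_i)\le0,\qquad \beta<U_{\{i,j\}}\le2\ \text{ on }X\quad(i\ne j).$$

Each $U_A$ is convex and 1-Lipschitz, and it can only decrease as lists are added. Upper bounds on it therefore persist. At a point of a scanned simplex, all values $U_A(x)$ lie in three closed intervals of length $\eta$. Hence

$$\text{among any four values }U_A(x)\text{, some two differ by at most }\eta.\tag{3.1}$$

The functions $W_A$ below are obtained by adding one common convex function to all the $U_A$, so they also satisfy (3.1). When $A$ is understood and $i\in A$, we write $e_i=U_A-U_i=W_A-W_i$. This function is nonnegative and 2-Lipschitz.

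### 3.1. Affine Minorants and the Ceiling

**Lemma 3.1.** *Let $\emptyset\ne J\subseteq A$, and let $x$ and $p_i$ $(i\in J)$ be points of $X$ such that all simplices $\mathrm{conv}\{x,p_i,p_j,p_k\}$ are scanned. Let $s,\xi\in(0,1]$ satisfy $\omega:=s(\xi/100)^3\ge3\eta$. For each $z$, let $a_z\le U_A$ be affine with $a_z(z)\ge U_A(z)-\eta$. Then some triangle $\mathrm{conv}\{x,p_j,p_k\}$ contains a point $z$ with $\|z-x\|\le3s$ such that, for all $i\in J$,*

$$a_z(p_i)\ge U_i(p_i)+\xi\quad\Longrightarrow\quad e_i(z)\ge\omega .$$

*The point $z$ belongs to a set of at most $3|J|^2$ points determined by $x$, the $p_i$, $s$ and $\xi$. The same holds with $W$ in place of $U$.*

*Proof.* Put $z_0=x$ and $s_r=s(\xi/100)^{r-1}$. If the implication fails at $z_{r-1}$ for an index $i_r$, set $z_r=z_{r-1}+s_r(p_{i_r}-z_{r-1})$.

Suppose it fails at $z_0$, $z_1$ and $z_2$. Concavity of $a_{z_{r-1}}-U_{i_r}$ and the Lipschitz bound give

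$$s_r\xi-\eta\le e_{i_r}(z_r)\le\omega+4s_r\le5s_r\qquad(r=1,2,3).$$

The later moves change $e_{i_r}$ by at most $s_r\xi/20$, so $e_{i_r}(z_3)\in[0.9s_r\xi,\,6s_r]$. Since $6s_{r+1}=0.06s_r\xi$, the four numbers $0,e_{i_1}(z_3),e_{i_2}(z_3),e_{i_3}(z_3)$ are pairwise more than $\eta$ apart. This contradicts (3.1). Hence one of $z_0,z_1,z_2$ is the required point. ∎

The next lemma produces a ceiling that occupies one of the three available values.

**Lemma 3.2.** *With at most $K^3$ scans, Step 1 finds $\theta\le2$, an affine function $a$, and a set $I$ of at least $\beta K/10$ indices with the following properties. The functions*

$$W_A=U_A+\max\{0,\theta-a\},\qquad W=W_{\{1,\dots,K\}}$$

*are convex and 2-Lipschitz, and they satisfy*

$$\theta\le W\le4\ \text{ on }X,\qquad \min_XW_I\le\theta-2\rho,\qquad W_i(x_i)\le\beta/2\quad(i\in I).$$

*Step 1 is executed $O(K^2/(\eta\rho^2))$ times.*

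*Proof.* Let $a_z$ maximize $\Phi_z(a)=a(z)-\eta\|\nabla a\|^2$ over the affine minorants of $U$. All such minorants are 1-Lipschitz, so $a_z(z)\ge U(z)-\eta$.

Apply Lemma 3.1 to all $K$ indices, with $x$ the mean of the $x_i$, $p_i=x_i$, $s=\beta/12$ and $\xi=\beta/4$. Then $\omega=3\rho$. For the resulting point $z$, put

$$a=a_z,\qquad\theta=a(z)>\beta-\eta,\qquad I=\{i:a(x_i)\ge\theta-\beta/2\}.$$

The numbers $a(x_i)$ are at most $\theta+2$ and have mean at least $\theta-\beta/4$. Hence $|I|\ge\beta K/10$. For $i\in I$ we have $a(x_i)\ge U_i(x_i)+\xi$, so

$$W_i(z)=U_i(z)\le U(z)-3\rho\le\theta-2\rho.$$

The other displayed bounds follow from $a\le U$ and the definition of $I$.

A return to Step 1 means that now $U(x')<a(x')-\rho$ at some $x'\in X$. Let $a'$ be the new maximizer of $\Phi_z$. It was also a minorant before, so optimality of $a$ gives

$$\Phi_z(a')\le\Phi_z(a)-\eta\|\nabla a'-\nabla a\|^2.$$

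If $\|\nabla a'-\nabla a\|<\rho/4$, then $a'(z)<a(z)-\rho/2$. In either case, $\max\Phi_z$ drops by at least $\eta\rho^2/16$. There are at most $3K^2$ possible points $z$. For each, this maximum is nonincreasing and stays in $[0,2]$. ∎

### 3.2. The Cluster Tree

The root of the tree is $I$. A singleton $\{i\}$ is a leaf with level $\ell_{\{i\}}=\beta/2$.

For a node $A$ with $|A|\ge2$, let $y_A$ minimize $W_A$ on $X$ and put $\ell_A=W_A(y_A)>\beta$. For all $i\ne j$ in $A$, scan the segment joining

$$t_i=y_A+\tau(x_i-y_A)\qquad\text{and}\qquad t_{ij}=y_A+\tau(y_{ij}-y_A).$$

If $\min_XW_A$ has fallen below $\ell_A-\eta$, recompute $y_A$ and $\ell_A$ and scan again. This happens at most $4/\eta$ times. Finally, join $i$ and $j$ by an edge if $\ell_{ij}\le\ell_A-\gamma^6$. The connected components are the children of $A$.

Until Algorithm 2 returns to Step 1, we have

$$W\ge\ell_I+\rho\ge\ell_A+\rho\quad\text{on }X.\tag{3.2}$$

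**Lemma 3.3.** *Let $A$ be an internal node, and let $\Sigma\subseteq\mathcal B(y_A,2\tau)$ be a connected set covered by scanned simplices. Suppose that at each point of $\Sigma$ some $e_i$ is at least $3\eta$. Then the set $\{j\in A:e_j>\eta\}$ is constant on $\Sigma$. At each point of $\Sigma$, the values $W_j$ of its members are within $\eta$ of one another.*

*Proof.* On $\Sigma$ we have $W_A\le\ell_A+\rho/4$, so $W-W_A>\eta$. If $e_i,e_j>\eta$, then (3.1) applied to $W,W_A,W_i,W_j$ gives $|W_i-W_j|\le\eta$. Thus no $e_j$ takes a value in $(\eta,2\eta)$ on $\Sigma$, and continuity completes the proof. ∎

**Lemma 3.4.** *Every child $B$ of $A$ has gap $g_B:=\ell_A-\ell_B\in[\gamma,2]$. Every internal node has at least two children, and the tree has depth at most $2/\gamma$. Until a return to Step 1 or 2, indices $i,j$ in different children of $A$ satisfy*

$$W_A\ge W_{\{i,j\}}\ge\ell_A-2\gamma^6\quad\text{on }X.\tag{3.3}$$

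*Proof.* All levels lie in $(0,2]$, and a leaf has gap at least $\beta/2$.

Let $|B|\ge2$, and consider the moment just after the last scan at $A$. At that moment $W_A\ge\ell_A-\eta$ on $X$. Convexity gives $W_i(t_i)\le\ell_A-2\gamma$. For each edge $ij$, it also gives $W_i\le\ell_A-\tau\gamma^6$ on $[t_i,t_{ij}]$.

Lemma 3.3 therefore applies to the union of these segments over the edges within $B$. Its constant set contains $B$, because $e_j(t_j)>\eta$ for each $j\in B$. Hence $W_B(t_i)\le\ell_A-2\gamma+\eta$ for $i\in B$. This proves $g_B\ge\gamma$ and $B\ne A$, and the depth bound follows.

Inequality (3.3) holds because $\ell_{ij}>\ell_A-\gamma^6$ and $W_{\{i,j\}}\ge\ell_{ij}-\eta$ on $X$. ∎

### 3.3. Contraction Along the Tree

We now show that a large tree would force $W$ below the ceiling (3.2). A *witness* for a node $A$ is a triple $(i,p,h)$ with $i\in A$ and $p\in X$ such that

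$$W_i(p)\le\ell_A,\qquad W(p)\le\ell_I+h.$$

We call $h$ its height. Witnesses stay valid as lists are added, and $h\ge\rho$ by (3.2).

Suppose each child $B$ of $A$ has a witness $(i_B,p_B,h_B)$, and let $\pi_B=|B|/|A|$. If $A$ has parent $P$, set

$$q=y_P+\gamma^4(y_A-y_P),\qquad g=(1-\gamma^4)g_A.$$

At the root, set $q=y_A$ and $g=1$. In both cases $g\ge\gamma/2$ and $W_A(q)\le\ell_A+g$. Define

$$d=\sum_B\pi_B\frac{p_B-y_A}{g_B}+(1-\gamma)\frac{q-y_A}{g},\qquad \hat x=y_A+\gamma^4d.$$

The coefficients in $d$ sum to at most $3/\gamma$, so $\hat x\in X$ and $\|\hat x-y_A\|\le6\gamma^3$.

To *process* $A$, scan all simplices $\mathrm{conv}\{\hat x,p_B,p_{B'},p_{B''}\}$ and all segments $[q,p_B]$. The next two lemmas concern the moment after these scans, provided no return has been triggered.

**Lemma 3.5.** *There are an affine function $a\le W_A$ and a child $B$ such that*

$$\pi_Bu_B\ge\frac\gamma2+(1-\gamma)w,\qquad\text{where}\quad u_B=\frac{a(p_B)-\ell_B}{g_B},\quad w=\frac{\ell_A+g-a(q)}{g}\ge0 .$$

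*Proof.* Apply Lemma 3.1 to $W_A$ at $\hat x$, with the indices $i_B$, the points $p_B$, exact tangents, $s=\gamma^6$ and $\xi=\gamma^3$. Let $a$ be the tangent at the resulting point $z$. Then $\|z-y_A\|\le7\gamma^3$, and (3.3) gives

$$a(\hat x)\ge\ell_A-8\gamma^6,\qquad \ell_A-15\gamma^3\le a(y_A)\le\ell_A.$$

Hence $\langle\nabla a,d\rangle\ge-8\gamma^2$. Expand $d$ and replace $a(y_A)$ by $\ell_A$, at a cost of at most $45\gamma^2$. This yields

$$\sum_B\pi_Bu_B\ge\gamma+(1-\gamma)w-53\gamma^2.$$

Call $B$ *exceptional* if $a(p_B)\ge W_{i_B}(p_B)+\gamma^3$. Every other child has $u_B\le\gamma^2$. It therefore suffices to show that at most one child is exceptional.

Suppose $B\ne B'$ are both exceptional. Lemma 3.1 gives $e_{i_B}(z),e_{i_{B'}}(z)\ge3\eta$. By concavity, $e_{i_B}\ge a-W_{i_B}\ge3\eta$ on $[z,p_B]$. Put $z'=z+\frac\tau2(p_B-z)$. The segment $[z,z']$ lies in a scanned simplex and in $\mathcal B(y_A,2\tau)$. Lemma 3.3 now gives

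$$W_{\{i_B,i_{B'}\}}(z')\le W_{i_B}(z')+\eta\le\ell_A+14\gamma^3-\tfrac12\tau\gamma+\eta\le\ell_A-\gamma^2.$$

This contradicts (3.3). ∎

**Lemma 3.6.** *Suppose $A$ has parent $P$, and let $B$ be the child in Lemma 3.5. Then $P$ has a witness of height*

$$h'_A=(1-\gamma)^{-2}\,\frac{|B|}{|A|}\,\frac{g_A}{g_B}\,h_B .$$

*Proof.* Let $t^*=\pi_Bg/((1-\gamma)g_B)$, so that $t^*h_B/(1-\gamma)\le h'_A$. If $t^*>1$, use the witness $(i_B,p_B,h'_A)$. Otherwise put

$$x(t)=(1-t)q+tp_B,\qquad \chi(t)=(1-t)(\ell_A+g)+t\ell_B,\qquad\sigma=\gamma^5/2.$$

We have $W_A(x(0))\le\chi(0)$. By Lemma 3.5,

$$W_A(x(t^*))-\chi(t^*)\ge t^*u_Bg_B-(1-t^*)wg\ge g\gamma/2>\sigma.$$

So there is $t\in[0,t^*]$ with $W_A(x(t))=\chi(t)+\sigma$.

At this point, convexity gives $W_{i_B}\le\chi(t)$. Since $\chi(t)\le\ell_P-2\sigma$, inequality (3.3) gives $W_P\ge\chi(t)+2\sigma-2\gamma^6$. Thus $W_{i_B}<W_A<W_P\le W$, and the first two gaps exceed $\eta$. Property (3.1) forces $W\le W_P+\eta$ at $x(t)$.

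Now $W_P$ is convex, $W_P(q)\le\ell_I+4\gamma^4$ and $W_P(p_B)\le\ell_I+h_B$. Therefore

$$W(x(t))-\ell_I\le t^*h_B+5\gamma^4.$$

The left side is at least $\rho$, so $5\gamma^4$ is at most a $\gamma$ fraction of it. Hence the left side is at most $t^*h_B/(1-\gamma)$, and $(i_B,x(t),h'_A)$ is a witness for $P$. ∎

### 3.4. Convergence Rate

**Theorem 3.7.** *Whatever the oracles answer, Algorithm 2 succeeds after $(1/\beta)^{O(1)}$ value lists.*

*Proof.* Lemma 3.2 bounds the number of executions of Step 1. Each is followed by at most $4K^2/\eta$ returns to Step 2. Between returns there are polynomially many scans. It remains to show that Step 4 cannot be completed without a return or a success.

In Step 4, each non-root node $A$ receives a witness for itself, of height $h_A$, and a witness for its parent, of height $h'_A$. A leaf $\{i\}$ uses $(i,x_i,4)$ for both. An internal node selects a child $B$ by Lemma 3.5. It adopts the second witness of $B$ as its own, so $h_A=h'_B$, and obtains its second witness from Lemma 3.6. Consequently,

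$$\frac{h_Ah'_A|A|}{g_A}=(1-\gamma)^{-2}\,\frac{h_Bh'_B|B|}{g_B}.$$

At a leaf this quantity is at most $16/\gamma$. By the depth bound, it never exceeds $(1-\gamma)^{-4/\gamma}\cdot16/\gamma\le960/\gamma$. Heights are at least $64\gamma$ and $g_A\le2$, so every non-root node has $|A|\le\gamma^{-3}$.

At the root, Lemma 3.5 and $u_B\le4/\gamma$ give a child with $\pi_B\ge\gamma^2/8$. Thus $\beta K/10\le|I|\le8\gamma^{-5}$. This contradicts $K\ge\gamma^{-7}$. ∎

**Theorem 3.8.** *There is an absolute constant $C$ such that, for all $\mu_1>0$ and $\mu_2>1/4$, Algorithm 1 satisfies*

$$E[T_\varepsilon]\le\frac1{\mu_1(\mu_2-1/4)^2}\left(\frac{\kappa\log(e/\mu_1)}{\varepsilon}\right)^{C}.$$

*Proof.* A pass takes a list of length $N$ to one of length at most $(N+K)/2$. By induction, each round starts with $|Y|\le2K$. Theorem 3.7 then bounds the number of value lists in $R$ rounds by a deterministic number $\bar N=N_1(1/\beta)^{O(1)}$. Choose

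$$N_0=\left\lceil\frac{\log4\bar N}{2(\mu_2-1/4)^2}\right\rceil.$$

By the martingale form of Hoeffding's inequality [7], each value list is incorrect with conditional probability at most $\exp(-2(\mu_2-1/4)^2N_0)\le1/(4\bar N)$. In each round, the best point of $Y$ receives no accurate model with probability at most $1/(4R)$. With probability at least $1/2$, neither failure occurs during the $R$ rounds. Assume this event.

Suppose a round starts with $\min_Yf\le v$ and $v\ge f^*+\varepsilon$. Let $\delta=\varepsilon/(8\kappa)$. Moving the best point a fraction $\delta/2$ of the way to a minimizer keeps it within its ball and gives value at most $v-\delta\varepsilon/2$. The minimizer of an accurate model therefore has

$$f\le v-\delta\varepsilon/2+2\kappa\delta^2=v-\Delta.$$

During a pass, $f(x_i)\le v$ implies $f\in\mathcal V_i$. Such a point is never deleted, and any point replacing it has $f\le v+\beta$. Thus the round preserves $\min_Yf\le v$ and lowers $v$ by $\Delta/2$.

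Since $f^*\ge-2$, one of the $R$ rounds starts with an $\varepsilon$-optimal point and queries it. This argument holds conditionally on any past. The expected number of runs of $R$ rounds is therefore at most two, and each uses at most $2KRN_1+\bar NN_0$ calls. ∎

## 4. Lower Bounds

We construct many functions with separated minimizers that show only a few different behaviors near any one point. As in classical oracle lower bounds [9], they are built from maxima of affine functions.

### 4.1. Construction

Fix $b\ge2$. We use two systems of subsets of an alphabet $\{1,\dots,L\}$. The subsets are called *tests*, and each test $S$ has a rank $r(S)\in\{1,\dots,b\}$.

- **Dyadic system.** Here $L=2^b$ and $k=b$. The tests of rank $r$ are the dyadic blocks of size $2^{b-r}$.
- **Interval system.** Here $L=b$ and $k=2$. The tests are the nonempty proper initial and final intervals, with $r(S)=b-|S|$.

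In both systems, $S'\subsetneq S$ implies $r(S')>r(S)$. The complement of each letter is a union of at most $k$ tests. Put

$$Q=64kb,\qquad\theta_S=\frac{b+r(S)}{16kb}\in\Big(\frac1{16k},\frac1{8k}\Big].$$

Write $x=(x_1,\dots,x_m)\in(\mathbb R^L)^m$ and $x_c(S)=\sum_{i\in S}x_{c,i}$. Let $\mathcal P$ be the set where every $x_c$ is a probability vector. For words $u$ of length less than $m$, define affine *gates* by

$$G_\emptyset=0,\qquad G_{ui}=64k\,(G_u+1-x_{|u|+1,i}).$$

For a word $s$ of length $m$, let $H_s$ be the maximum of $0$ and the following pieces.

1. For each proper prefix $u$ of $s$, with $c=|u|+1$, and each test $S\not\ni s_c$: the *test piece* $Q^{r(S)}(x_c(S)-\theta_S-G_u)$.
2. For each such $u$: the *letter piece* $1-x_{c,s_c}-16kG_u$.
3. For each word $u$ with $1\le|u|<m$ that is not a prefix of $s$: the *cap* $\Gamma_u=Q^b4^{|u|}(3-G_u)$.

Let $M\ge1$ bound the Lipschitz constants of all pieces, and bound their values on $\mathcal P$ from above. We may take $\log M=O(b\log b+m\log k)$. Finally, set

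$$F_s=\max\{H_s,\ 5M^2\operatorname{dist}(\cdot,\mathcal P)\},\qquad\varepsilon_0=(33k)^{-2m},\qquad r_0=\frac1{8M}.$$

### 4.2. Separation and Local Agreement

**Lemma 4.1.** *Each $F_s$ attains its minimum $0$ at a point of norm $\sqrt m$. The $L^m$ sets $\{F_s\le\varepsilon_0\}$ are pairwise disjoint.*

*Proof.* Consider the vertex of $\mathcal P$ with $x_{c,s_c}=1$ for all $c$. There, prefixes of $s$ have gate $0$ and all other words have gate at least $64k$. Thus $F_s=0$.

Suppose $F_s(x)\le\varepsilon_0$. Define $\bar G_0=0$ and

$$\bar d_c=\varepsilon_0+16k\bar G_{c-1},\qquad\bar G_c=64k(\bar G_{c-1}+\bar d_c).$$

The letter pieces give $1-x_{c,s_c}\le\bar d_c$ by induction. Also $\bar d_{c+1}\le(1+32k)^2\bar d_c$, so $x_{c,s_c}\ge3/4$ for every $c$. Since $\operatorname{dist}(x,\mathcal P)\le\varepsilon_0$, this determines $s$. ∎

**Lemma 4.2.** *On any ball of radius $r_0$, the functions $F_s$ have at most $6$ distinct restrictions in the interval system, and at most $17b^2$ in the dyadic system. In the dyadic system they take at most $4$ distinct values at each point.*

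*Proof.* Suppose the center of the ball is more than $3r_0$ from $\mathcal P$. Throughout the ball,

$$H_s\le M+M\operatorname{dist}(\cdot,\mathcal P)\le5M^2\operatorname{dist}(\cdot,\mathcal P),$$

so all the $F_s$ coincide there.

Otherwise the ball lies in $\mathcal N=\mathcal B(\bar x,4r_0)$ for some $\bar x\in\mathcal P$, and it suffices to study the $H_s$ on $\mathcal N$. Unless stated otherwise, values below are taken at $\bar x$. On $\mathcal N$, each piece differs from its value at $\bar x$ by at most $1/2$. A piece with value at most $H_s(\bar x)-1$ can therefore be dropped from $H_s$ on $\mathcal N$.

If $G_{ui}\le4$, then $G_u+1-\bar x_{|u|+1,i}\le1/(16k)$. Hence the words with gate at most $4$ form a chain of prefixes. Let $u$ be the longest word with $G_u\le2$, and put $c=|u|+1$. The chain contains at most one word $u^+$ longer than $u$.

*Words not extending $u$.* If there are such words, each uses $\Gamma_u\ge Q^b4^{|u|}$. Test and letter pieces are at most $Q^b$. Caps of proper prefixes of $u$ are at most $\frac34Q^b4^{|u|}$, and caps off the chain are negative. So all these words have the same restriction $\max\{\Gamma_u,\Gamma_{u^+}\}$, with the second term omitted if $u^+$ does not exist.

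*Words extending $u$.* Pieces attached to shorter prefixes are common to all these words. Pieces attached to longer prefixes are below $-1$, as are all caps they use other than $\Gamma_{u^+}$. What remains are the test pieces and the letter piece at $u$, and possibly $\Gamma_{u^+}$.

Write $V(S)$ for the value of the test piece at $u$, and call $S$ *live* if $V(S)>-1$. Thresholds of different ranks differ by at least $4/Q$. Thus, if $S''\subsetneq S'$ and $S''$ is live,

$$V(S')\ge3Q^{r(S')-1},\qquad\text{and hence}\qquad V(S')\ge V(S)+2\ \text{ for every test }S\supsetneq S'.\tag{4.1}$$

Call a letter $i$ *heavy* if $G_u\le1/(8k)$ and $V(S)<2$ for all tests $S\not\ni i$. Covering the complement of $i$ by at most $k$ tests gives $\bar x_{c,i}\ge2/3$. So there is at most one heavy letter, and every test containing it has $V(S)\ge Q^{r(S)}/2$.

The letter piece can be dropped unless $s_c$ is heavy. If $u^+$ exists, its last letter is heavy. The restriction of $H_s$ is therefore determined by which live tests miss $s_c$ and by whether $s_c$ is heavy.

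*Interval system.* By (4.1), only the two smallest live initial intervals and the two smallest live final intervals are needed. They cut the alphabet into at most five parts.

If $i>1$ is heavy, then $\{j\ge i\}$ is live. By (4.1), no final interval strictly inside $\{j>i\}$ is live. So $\{j\ge i\}$ is one of the retained tests. Symmetrically, $\{j\le i\}$ is retained if $i<L$. A heavy letter thus forms a part by itself. Counting the words not extending $u$, there are at most six restrictions.

*Dyadic system.* A live test has mass at least $1/(16b)$, so there are at most $16b^2$ live tests. They are pairwise nested or disjoint, and a heavy letter is itself a live test. Hence there are at most $16b^2+2\le17b^2$ restrictions.

To count values, fix $x\in\mathcal N$ and consider the words extending $u$. If there is a heavy letter $i$, then $\{i\}$ has the largest test piece at $x$. All other letters then give the same value, for a total of at most two.

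If there is no heavy letter, compare the test pieces at $x$. Let $S$ have the largest piece. Let $S'$ have the largest among tests not containing $S$, and $S''$ the largest among tests not containing $S'$. Letters outside $S$ share one value, and letters in $S\setminus S'$ share another.

Further letters remain only if $S'\subsetneq S$. If $S''$ is disjoint from $S'$, they all use $S''$. Otherwise $S''\subsetneq S'$. Since $V(S)\ge V(S')-1$, (4.1) then shows that $S''$ is not live, so all their test pieces at $u$ are negative at $x$. In both cases they share a third value. The words not extending $u$ contribute the fourth. ∎

### 4.3. Oracle Complexity

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa=1$. In each case below, for all sufficiently small $\varepsilon$ and every randomized algorithm, there is an instance satisfying the assumptions of §1 on which the stated bound holds.*

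*(a) For any fixed integer $b\ge2$, with $\mu_1=1/(17b^2)$ and $\mu_2=1/4$,*
$$E[T_\varepsilon]\ge\varepsilon^{-c_0b/\log b}.$$

*(b) With $\mu_1=\mu_2=1/6$,*
$$E[T_\varepsilon]\ge\varepsilon^{-c_0\log\log(1/\varepsilon)}.$$

*Proof.* Use the dyadic system for (a) and the interval system for (b). Put

$$f_s(x)=\frac{r_0}{5M^2m}F_s(\sqrt m\,x),\qquad r_1=\frac{r_0}{\sqrt m},\qquad\varepsilon_1=\frac{r_0\varepsilon_0}{5M^2m}.$$

Each $f_s$ is convex and $r_1$-Lipschitz, and it attains its minimum $0$ in $X$. Moreover, $\log(1/\varepsilon_1)=O(b\log b+m\log k)$.

Let Estimate$(x,\delta)$ return a uniformly random member of the set of distinct values $f_s(x)$. For $\delta\le r_1$, let Model$(x,\delta)$ return a uniformly random member of the set of distinct restrictions to $\mathcal B(x,\delta)$. For $\delta>r_1$, let it return a constant function, with the constant drawn as in Estimate. The right constant has error at most $r_1\delta\le\delta^2$.

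By Lemma 4.2, these oracles have the stated reliabilities for every $f_s$ simultaneously. The law of the query sequence therefore does not depend on $s$. If $\varepsilon\le\varepsilon_1$, Lemma 4.1 shows that each query is $\varepsilon$-optimal for at most one $s$. Averaging over $s$, some $f_s$ has

$$E[T_\varepsilon]\ge L^m/2.$$

For (a), take $m=\Theta(\log(1/\varepsilon)/\log b)$, so that $L^m=2^{bm}$. For (b), take $m=b^2=\Theta(\log(1/\varepsilon))$, so that $L^m=m^{m/2}$. In both cases, small enough implied constants ensure $\varepsilon\le\varepsilon_1$. ∎

**Remark 2.** (i) The hard instances have dimension polylogarithmic in $1/\varepsilon$, so allowing polynomial dependence on the dimension does not help. (ii) In (b), all estimates within a ball can be read from a single model, making them jointly accurate with probability at least $1/6$. Part (b) thus also holds for the paired estimates of [11]. Part (a) concerns single estimates.

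## 5. Conclusion

Convex optimization does not require a majority of accurate answers. Estimates that are right more than a quarter of the time suffice to exploit models of any positive reliability, with a fixed polynomial dependence on $1/\varepsilon$. At one quarter this guarantee fails for every algorithm.

Two questions remain. When $\mu_1=\mu_2$, our results give polynomial complexity above $1/4$ and superpolynomial complexity at or below $1/6$, leaving the interval between them open. Also, the hard instances are general convex Lipschitz functions, and we do not know whether the hinge-loss structure of (1.1) lowers the threshold.
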